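# A short proof of the convergence rate of the expected loss in discretized multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a well-defined multistage stochastic programming problem (MSSPP) whose value functions are uniformly Lipschitz in the newest observation and whose conditional marginal tails are uniformly $O(t^{-a})$, $a>1$. Šmíd (2009) proved that it can be discretized with at most $n$ scenarios at an expected loss $O(n^{-1/k+1/(ka)})$, where $k$ is the total dimension of the random data. We give a short, self-contained proof which yields the better rate $O(n^{-1/k})$ under the same assumptions. The discretization error is obtained by integrating a single pointwise inequality. The accompanying upper bound for grid discretizations is recovered with the same constants, provided that its hypotheses hold at the nodes of the scenario trees, as the original proof also requires.

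**Keywords** Multistage stochastic programming · Expected loss · Discretization · Companding

## 1 Introduction

A multistage program with continuously distributed data is usually solved on a finite scenario tree. One then wants to know what the resulting decisions cost when they are applied to the true data, and how quickly the excess cost vanishes as the tree grows.

### 1.1 Expected loss

Extending the one-stage analysis of Pflug (2001), Šmíd (2009) studied a decision maker who builds and solves a new tree after every observation. The mean excess cost of this policy is the *expected loss*. His Theorem 2 bounds it by Wasserstein distances, and his Theorem 3 deduces the rate quoted in the abstract.

The passage from one-step integration errors to the expected loss is standard dynamic programming. Our Lemma 1 is Šmíd's Lemma 2. We prove it in the telescoping form familiar from Markov decision processes (see Singh and Yee 1994, Kakade and Langford 2002, or Bruneel et al. 2026 for scenario trees).

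### 1.2 Discretization

Most of the work lies in discretizing an unbounded distribution. Šmíd splits each marginal distribution function into three parts and approximates the middle part by quantiles. He then verifies that the result is a grid discretization, evaluates its error by Vallander's formula, and balances that error against the tails. The term $1/(ka)$ in the exponent comes from this balance. Truncation is also used by Bicer et al. (2025) for Markov decision processes.

We know of no other published proof of Šmíd's rate theorem. Pflug and Pichler (2026), for instance, estimate the nested distance, using Zador's theorem and Lipschitz dependence of the conditional distributions on the past. A proof could, however, be assembled from Pierce's lemma (Pierce 1970), by which a moment of order $p>1$ gives an $N$-point quantization error $O(N^{-1/r})$ in $\mathbb R^r$. This moves the work into that lemma. The proofs of it known to us use random quantizers (Graf and Luschgy 2000, Lemma 6.6), a recursion for greedy quantizers (El Nmeir et al. 2020), or coverings of dyadic shells at varying scales (Di Marco and Iacobelli 2026, Theorem 3.3). One would still have to keep the atoms where the hypotheses of the MSSPP hold, that is, inside the support and outside the exceptional null sets.

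We do both in one step. The line is cut into $m$ intervals of equal mass for the fixed weight $1/(1+|t|^p)$. Any two points $t,t'$ of one interval, bounded or not, then satisfy

$$|t-t'|\le \frac{\text{const}}{m}\,\bigl(2+|t|^p+|t'|^p\bigr).$$

Each box of the product partition is represented by a point whose size is at most average, and the inequality is integrated.

Partitions of this kind are the *companders* of Bennett (1948), and estimating the width of a cell by the weight is standard for them. Their advantage over truncation for densities with polynomial tails is discussed by Hu et al. (2026). Thus neither the device nor the quantization order is new. Our contribution is the direct argument of Lemma 3, with atoms in any prescribed set of full probability, and the resulting proof of the multistage theorem.

## 2 Approximation of the MSSPP

We use the model of Šmíd (2009) in a more compact notation. The data are a constant $\xi_1$ and random vectors $\xi_i\in\mathbb R^{k_i}$, $2\le i\le M$. Put $k=k_2+\dots+k_M$, $\bar\xi_i=(\xi_1,\dots,\xi_i)$ and $\bar x_i=(x_1,\dots,x_i)$. A value $s$ of $\bar\xi_i$ is called a *history*. We fix regular conditional distributions

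$$P_{i+1}(s)=\mathcal L(\xi_{i+1}\mid\bar\xi_i=s),$$

carried by the support $\operatorname{supt}(\xi_{i+1})$.

The decision $x_i$ must lie in a set $\mathcal X_i(\bar x_{i-1},\bar\xi_i)$, and the total cost is $g_M(\bar x_M,\bar\xi_M)\in\mathbb R$. We call $\bar x_i$ *feasible* for a history if it satisfies the first $i$ constraints.

**Definition 1** The MSSPP is the backward recursion starting from $Q_M=g_M$ and given by

$$g_{i-1}(\bar x_{i-1},s)=\min_{x_i\in\mathcal X_i(\bar x_{i-1},s)}Q_i(\bar x_i,s),\qquad 1\le i\le M, \tag{1}$$

$$Q_i(\bar x_i,s)=\int g_i(\bar x_i,s,\cdot)\,dP_{i+1}(s),\qquad 1\le i<M. \tag{2}$$

Its optimal value is the number $g_0$.

**Definition 2** An *approximation scheme* $\Pi$ with dimensions $n_2,\dots,n_M$ assigns to each history $s$ of length $i<M$ a distribution $\Pi_{i+1}(s)$ on $\mathbb R^{k_{i+1}}$ consisting of at most $n_{i+1}$ atoms. Its *number of atoms* is $n_2\cdots n_M$. The approximate problem is the recursion (1)–(2) with $\Pi$ in place of $P$. Its functions are denoted by $\tilde g_i$ and $\tilde Q_i$, with $\tilde Q_M=g_M$.

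The standing assumptions are those of Šmíd:

**(a)** For almost every history and all feasible decisions, the minima in (1) are attained and the integrals in (2) are finite.

**(b)** The approximate problems have solutions whenever their scenarios lie in $\operatorname{supt}(\bar\xi_M)$.

**(c)** There are constants $K_1,\dots,K_{M-1}$ such that, for almost every history $s$ of length $i$ and all feasible $\bar x_i$, the function $g_i(\bar x_i,s,\cdot)$ is $K_i$-Lipschitz on $\operatorname{supt}(\xi_{i+1})$ in the norm $\|\cdot\|_1$.

The nodes of a tree may have probability zero, so we keep track of where these assumptions hold. A *domain* is a sequence $H$ of sets $H_i\subset\prod_{j\le i}\operatorname{supt}(\xi_j)$, $1\le i\le M$, such that $\bar\xi_i\in H_i$ almost surely and (a), (c) hold at every $s\in H_i$. A scheme *stays in* $H$ if $(s,z)\in H_{i+1}$ whenever $s\in H_i$ and $z$ is an atom of $\Pi_{i+1}(s)$.

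## 3 Expected loss and one-step errors

After observing $\bar\xi_i$, the decision maker takes any minimizer $\tilde x_i$ of $\tilde Q_i(\tilde x_1,\dots,\tilde x_{i-1},\cdot\,,\bar\xi_i)$ over the feasible set.

**Definition 3** The *expected loss* is

$$\eta_\Pi=\mathbb E\,g_M(\tilde x_1,\dots,\tilde x_M,\bar\xi_M)-g_0 .$$

By the tower property, $g_0$ is the expected cost of the exact solutions, so this is Šmíd's definition. Like his, it presupposes that the decisions are measurable and that the expectation exists. Our bounds hold for every such choice of minimizers.

**Lemma 1** *Let $\Pi$ stay in a domain $H$, and let $b_1,\dots,b_{M-1}$ be constants such that*

$$\left|\int g_i(\bar x_i,s,\cdot)\,dP_{i+1}(s)-\int g_i(\bar x_i,s,\cdot)\,d\Pi_{i+1}(s)\right|\le b_i \tag{3}$$

*for all $s\in H_i$ and all feasible $\bar x_i$. Then $0\le\eta_\Pi\le2\sum_{i=1}^{M-1}i\,b_i$.*

*Proof* Put $B_i=b_i+\dots+b_{M-1}$ and $B_M=0$. We claim that, for histories in $H_i$ and feasible decisions,

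$$|Q_i-\tilde Q_i|\le B_i\qquad\text{and}\qquad |g_{i-1}-\tilde g_{i-1}|\le B_i. \tag{4}$$

The first inequality is trivial for $i=M$, and it always implies the second by taking minima. The second inequality at stage $i+1$ and (3) give the first at stage $i$:

$$|Q_i-\tilde Q_i|\le b_i+\int|g_i-\tilde g_i|\,d\Pi_{i+1}(s)\le b_i+B_{i+1}=B_i .$$

Now evaluate all functions along the true data and the decisions $\tilde x_1,\dots,\tilde x_M$. There $\tilde Q_i=\tilde g_{i-1}$, so (1) and (4) give $0\le Q_i-g_{i-1}\le2B_i$ almost surely. Also, $\mathbb EQ_i=\mathbb Eg_i$ for $i<M$ by (2). These two relations show, backwards from $\mathbb EQ_M$, that all the expectations exist. They are finite because $g_0$ is. Hence

$$0\le\eta_\Pi=\sum_{i=1}^M\mathbb E(Q_i-g_{i-1})\le2\sum_{i=1}^MB_i=2\sum_{i=1}^{M-1}i\,b_i .\qquad\square$$

## 4 Numerical integration by rounding

Let $P$ be a distribution on $\mathbb R^r$ with a finite first moment. A *rounding* is a Borel map $T:\mathbb R^r\to\mathbb R^r$ with finitely many values. It turns $P$ into the discrete distribution $P\circ T^{-1}$. If $f$ is $K$-Lipschitz on a set carrying both distributions, then

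$$\left|\int f\,dP-\int f\,d(P\circ T^{-1})\right|=\left|\int (f-f\circ T)\,dP\right|\le K\int\|y-Ty\|_1\,dP(y). \tag{5}$$

We estimate the last integral twice. Lemma 2 serves the upper bound, and Lemma 3 serves the convergence rate. Superscripts $\nu$ denote coordinates and marginal distributions.

**Definition 4** The distribution $P\circ T^{-1}$ is a *grid discretization* of $P$ if $Ty=(T_1y^1,\dots,T_ry^r)$, where each $T_\nu$ maps every interval of a finite partition of $\mathbb R$ into intervals $[c,c')$ to a single point of the closure of that interval. The first interval has $c=-\infty$ and the last has $c'=\infty$.

This restates Šmíd's Definition 4. The test function in the next proof is the one from his Lemma 4, written as an integral.

**Lemma 2** *If $\Gamma=P\circ T^{-1}$ is a grid discretization, then*

$$\int\|y-Ty\|_1\,dP(y)\le\sum_{\nu=1}^r d_W(P^\nu,\Gamma^\nu),$$

*where $d_W(\mu,\mu')=\sup\{|\int f\,d\mu-\int f\,d\mu'|: f\text{ is 1-Lipschitz}\}$.*

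*Proof* The function $f(t)=\int_0^t\operatorname{sgn}(u-T_\nu u)\,du$ is 1-Lipschitz. For $u$ strictly between $t$ and $T_\nu t$ we have $T_\nu u=T_\nu t$. Thus $f(t)-f(T_\nu t)=|t-T_\nu t|$. Integrate with respect to $P^\nu$ and sum over $\nu$. □

For $p>1$ put

$$\psi(t)=1+|t|^p,\qquad L=\int_{\mathbb R}\frac{dt}{\psi(t)}<\infty,\qquad w(y)=\sum_{\nu=1}^r\psi(y^\nu).$$

**Lemma 3** *Let $\int w\,dP<\infty$ and let $S$ be a Borel set with $P(S)=1$. For every integer $m\ge1$ there is a rounding $T$ with at most $m^r$ values, all in $S$, such that*

$$\int\|y-Ty\|_1\,dP(y)\le\frac{2L}{m}\int w\,dP. \tag{6}$$

*Proof* Cut $\mathbb R$ into $m$ intervals, over each of which $1/\psi$ has integral $L/m$. If $t\le t'$ lie in the closure of one of them, then $\psi\le\psi(t)+\psi(t')$ on $[t,t']$, so

$$\frac{t'-t}{\psi(t)+\psi(t')}\le\int_t^{t'}\frac{du}{\psi(u)}\le\frac Lm .$$

The products of these intervals partition $\mathbb R^r$ into $m^r$ boxes. Summing over the coordinates, we get

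$$\|y-z\|_1\le\frac Lm\bigl(w(y)+w(z)\bigr)\qquad\text{for $y,z$ in the closure of one box.} \tag{7}$$

In each box $C$ with $P(C)>0$ choose $z_C\in C\cap S$ such that

$$P(C)\,w(z_C)\le\int_Cw\,dP. \tag{8}$$

Such points form a set of positive probability, since $w$ cannot exceed its mean over $C$ almost everywhere on $C$. Put $T=z_C$ on $C$, and send the null boxes to any one of the chosen points. By (8), $\int w\circ T\,dP\le\int w\,dP$. Integrating (7) with $z=Ty$ now gives (6). □

*Remark 1* If the atoms are unrestricted, one may round each coordinate to the point of its closed interval nearest to zero. Then $w\circ T\le w$, so (6) holds for a grid discretization whose grid does not depend on $P$. Taking $m=\lfloor n^{1/r}\rfloor$ and using (5) gives Šmíd's Theorem 1 and its Corollary, with the error improved to $O(n^{-1/r})$.

## 5 Upper bound and convergence rate

The first result is Šmíd's Theorem 2, with the treatment of null sets made explicit.

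**Theorem 1** *Assume (a)–(c), and let $\Pi$ stay in a domain $H$. Suppose that, for $2\le i\le M$ and $s\in H_{i-1}$, the distribution $\Pi_i(s)$ is a grid discretization of $P_i(s)$ with*

$$d_W\bigl(P_i^\nu(s),\Pi_i^\nu(s)\bigr)\le d_{i,\nu}<\infty,\qquad 1\le\nu\le k_i .$$

*Then, for every choice of the approximate solutions,*

$$\eta_\Pi\le2\sum_{i=1}^{M-1}iK_i\sum_{\nu=1}^{k_{i+1}}d_{i+1,\nu}.$$

*Proof* Since the distances are finite, so are the first moments of $P_i(s)$. By (c), (5) and Lemma 2, condition (3) holds with $b_i=K_i\sum_\nu d_{i+1,\nu}$. Apply Lemma 1. □

*Remark 2* Šmíd states these hypotheses almost surely, but his formula (16) applies them at the nodes of the tree. They are indeed needed there.

Let $M=3$, let $\xi_2,\xi_3$ be independent and uniform on $[-1,1]$, and let the only decision be $x_1\in\{0,1\}$, with cost $x_1(1+2\xi_3)$. Then (c) holds with $K_1=0$ and $K_2=2$. Take $\Pi_2=\delta_0$. Let $\Pi_3$ be a fine grid discretization when $\xi_2\ne0$, but concentrated on $[-1,-3/4]$ when $\xi_2=0$. Then $\tilde x_1=1$ and $\eta_\Pi=1$, whereas the almost sure bound $8d_{3,1}$ can be arbitrarily small.

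The second result contains Šmíd's Theorem 3. Its hypotheses are needed only almost surely, because the construction avoids the exceptional sets.

**Theorem 2** *Assume (a)–(c), and let $F_{i,\nu}^s$ be the distribution function of $P_i^\nu(s)$. Suppose that there are $a>1$ and a function $h$ with $h(t)=O(t^{-a})$ as $t\to\infty$ such that*

$$\max\bigl(F_{i,\nu}^{\bar\xi_{i-1}}(-t),\,1-F_{i,\nu}^{\bar\xi_{i-1}}(t)\bigr)\le h(t) \tag{9}$$

*almost surely for $t>0$, $2\le i\le M$ and $1\le\nu\le k_i$. Then there are approximation schemes $\Pi^n$ with at most $n$ atoms such that*

$$\eta_{\Pi^n}=O\bigl(n^{-1/k}\bigr),$$

*uniformly in the choice of the approximate solutions. In particular, $\eta_{\Pi^n}=O(n^{-1/k+1/(ka)})$.*

*Proof* Fix $p\in(1,a)$. By (9), there is a constant $A$ with $\mathbb P(|\xi_i^\nu|>t\mid\bar\xi_{i-1})\le At^{-a}$ almost surely for all $i,\nu$ and $t>0$. Therefore, almost surely,

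$$\mathbb E\bigl(\psi(\xi_i^\nu)\mid\bar\xi_{i-1}\bigr)\le R:=1+\int_0^\infty pt^{p-1}\min(1,At^{-a})\,dt<\infty. \tag{10}$$

Take a domain of Borel sets $H_i\subset\operatorname{supt}(\bar\xi_i)$ on which the bounds (10) hold. Since $\bar\xi_{i+1}\in H_{i+1}$ almost surely, the section

$$S(s)=\{y:(s,y)\in H_{i+1}\}$$

has $P_{i+1}(s)$-probability one for almost every $s\in H_i$. Delete the other histories from $H_i$, successively for $i=M-1,\dots,1$.

Let $m=\lfloor n^{1/k}\rfloor\ge n^{1/k}/2$. For $s\in H_i$, apply Lemma 3 to $P_{i+1}(s)$ and $S(s)$, and put $\Pi^n_{i+1}(s)=P_{i+1}(s)\circ T^{-1}$. For $s\notin H_i$ use any fixed Dirac measure. This scheme stays in $H$, and its number of atoms is at most $m^{k_2}\cdots m^{k_M}=m^k\le n$.

By (c), (5), (6) and (10), condition (3) holds with $b_i=2LRK_ik_{i+1}/m$. Lemma 1 gives

$$\eta_{\Pi^n}\le 8LR\,n^{-1/k}\sum_{i=1}^{M-1}iK_ik_{i+1}\qquad\text{for every }n\ge1. \tag{11}$$

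□

*Remark 3* Definition 2, like the original one, does not require measurability in the history, but the scheme above can be chosen Borel. We use the following selection theorem (Kechris 1995, Corollary 18.7). Let $E$ be a Borel subset of a product of two standard Borel spaces, and let $\mu_s$ be a Borel probability kernel with $\mu_s(E_s)>0$ whenever the section $E_s$ is nonempty. Then a point of each nonempty $E_s$ can be selected as a Borel function of $s$.

For each box $C$, apply this to the Borel set of pairs $(s,z)$ with $s\in H_i$, $P_{i+1}(s)(C)>0$ and $z\in C\cap S(s)$ satisfying (8) for $P=P_{i+1}(s)$. The proof of Lemma 3 shows that its nonempty sections have positive probability.

## 6 Conclusion

Under (a)–(c) and the tail condition (9), the convergence rate follows from Lemmas 1 and 3 and the elementary inequality (5). The proof needs no truncation level, quantile function, Wasserstein distance, random quantizer or multiscale covering. One fixed partition of the line serves every stage, coordinate and history, and its unbounded cells are treated exactly like the bounded ones.

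The same argument removes the term $1/(ka)$ from the exponent and gives the explicit bound (11). The tails enter only through (10), so (9) may be replaced by a uniform bound on the conditional moments of any one order $p>1$.

## References

Bennett, W. R. (1948). Spectra of quantized signals. *Bell System Technical Journal*, *27*, 446–472.

Bicer, O., Kara, A. D., & Yüksel, S. (2025). Quantizer design for finite model approximations, model learning, and quantized Q-learning for MDPs with unbounded spaces. arXiv:2510.04355.

Bruneel, R., Schuurmans, M., & Patrinos, P. (2026). Regret-based scenario-tree construction for multistage stochastic programs with deterministic constraints. arXiv:2610.32700.

Di Marco, M., & Iacobelli, M. (2026). Quantization of measures in Carnot groups. arXiv:2606.09373.

El Nmeir, R., Luschgy, H., & Pagès, G. (2020). New approach to greedy vector quantization. arXiv:2003.14145.

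Graf, S., & Luschgy, H. (2000). *Foundations of quantization for probability distributions*. Lecture Notes in Mathematics (Vol. 1730). Berlin: Springer.

Hu, L., Liu, T., & Fu, Y. (2026). The price of a vocabulary: Finite-sample laws for time-series tokenization. arXiv:2612.05476.

Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *Proceedings of the 19th International Conference on Machine Learning* (pp. 267–274).

Kechris, A. S. (1995). *Classical descriptive set theory*. New York: Springer.

Pflug, G. Ch. (2001). Scenario tree generation for multiperiod financial optimization by optimal discretization. *Mathematical Programming Series B*, *89*(2), 251–271.

Pflug, G. Ch., & Pichler, A. (2026). Approximation of multistage stochastic processes. arXiv:2611.35763.

Pierce, J. N. (1970). Asymptotic quantizing error for unbounded random variables. *IEEE Transactions on Information Theory*, *16*(1), 81–83.

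Singh, S. P., & Yee, R. C. (1994). An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, *16*, 227–233.

Šmíd, M. (2009). The expected loss in the discretization of multistage stochastic programming problems—estimation and convergence rate. *Annals of Operations Research*, *165*(1), 29–45.
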